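\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\AMISE}{\mathrm{AMISE}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the AMISE Upper Bound for Sliding Window Kernel Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Sliding window kernel density estimators track a changing density by averaging kernel estimates from recent batches of data. Wang, Ding, and Shahrampour bounded the asymptotic mean integrated squared error (AMISE) of these estimators and built their temporal adaptive kernel density estimator (TAKDE) on that bound. In this paper, we give a short proof that uses no asymptotic expansion. The exact bias is an average of copies of the asymptotic bias in which the second derivatives are translated, and the bound is unaffected by these translations. The same few lines show that the bound holds, with the same constants, for the exact mean integrated squared error at all batch sizes and bandwidths.
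\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:introduction}}

\IEEEPARstart{T}{racking} a probability density from a data stream requires a compromise. The newest batch is often too small to give a stable estimate, while older batches come from densities that are out of date. Sliding window kernel estimators \cite{zhou,heinz,qahtan} respond by taking a weighted average over recent data. Wang, Ding, and Shahrampour \cite[Theorem~1]{takde} quantified the compromise with an upper bound on the asymptotic mean integrated squared error (AMISE), and they obtained the weights and bandwidths of TAKDE by minimizing it.

The proof in \cite{takde} expands two convolutions pointwise for small bandwidths. It carries the remainders through the bias, the variance, and the mean squared error, discards them, and integrates over the real line. We know of no other proof of this theorem. The same authors later computed the exact mean integrated squared error (MISE) when the kernel and the densities are Gaussian \cite{gaussian}, and \cite{mazzetto} studied minimax rates under distribution drift.

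For a static density, finite-sample bounds are well established. One approach combines the integral form of Taylor's formula with Minkowski's integral inequality \cite[Chapter~1]{tsybakov}. The version closest to our work is that of Kabgani and Lotfian \cite[Theorem~3.6]{kabgani}, which is the one-batch case of the MISE bound below, stated for densities with a Lipschitz derivative. Another approach uses characteristic functions and Plancherel's identity \cite{hjort}.

In this paper, we prove the bound of \cite{takde} by means of one random variable $Y$, which depends only on the kernel and serves all batches at once. Translating the second derivatives in the asymptotic bias by multiples of $Y$ and averaging gives the exact bias. Translations preserve $L^2$ norms, so one inequality bounds both the AMISE and the MISE, and no error term has to be estimated. The ingredients are known. The law of $Y$ is the centered equilibrium distribution of Pike and Ren \cite{pike}, and its density is a multiple of the associated kernel of Bretagnolle and Huber \cite{bretagnolle,devroye}. The integrated variance bound is classical \cite{tsybakov}, and the count of terms in the final Cauchy--Schwarz step is that of \cite{takde}. Our contribution is the short argument that combines them.

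Section~\ref{sec:preliminaries} fixes the notation and assumptions. Section~\ref{sec:bound} contains the theorem, its complete proof, and a corollary. Section~\ref{sec:evaluation} tests the bound on a Gaussian example and compares the proof with earlier arguments, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Kernel Density Estimation: Notation}
For a kernel $K$ and a bandwidth $\sigma>0$, let $K_\sigma(x)=K(x/\sigma)/\sigma$. We write
\begin{equation*}
R(f)=\int f^2(x)\,dx,\qquad \mu_2(K)=\int z^2K(z)\,dz.
\end{equation*}

\begin{assumption}\label{assump:kernel}
The kernel $K$ is a bounded probability density on $\R$ with $\int zK(z)\,dz=0$ and $\mu_2(K)<\infty$.
\end{assumption}

In particular, $\mu_2(K)>0$ and $R(K_\sigma)=R(K)/\sigma<\infty$. Since $R$ is translation invariant, Tonelli's theorem gives
\begin{equation}\label{eq:shift}
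\int \E\big[f^2(x-\xi)\big]\,dx=R(f)
\end{equation}
for every Borel function $f$ and every real random variable $\xi$.

\subsection{Problem Formulation}
At time $i$ we observe a batch $x^{(i)}_1,\ldots,x^{(i)}_{n_i}$ drawn from a density $p_i$ on $\R$. All observations are independent, both within and across batches.

\begin{assumption}\label{assump:density}
Each $p_i$ is twice continuously differentiable, and $R(p_i'')<\infty$.
\end{assumption}

Let $\Tc_t=\{t-T_t+1,\ldots,t\}$ be a window of $T_t$ batches, with bandwidths $\sigma_i>0$ and weights $\alpha_i\geq0$ that sum to one. As in the analysis of \cite{takde}, these parameters are deterministic. The sliding window estimator of $p_t$ is
\begin{equation*}
\hat h_t=\sum_{i\in\Tc_t}\alpha_i\hat p_i,\qquad
\hat p_i(x)=\frac1{n_i}\sum_{j=1}^{n_i}K_{\sigma_i}(x-x^{(i)}_j),
\end{equation*}
and its exact error is
\begin{equation*}
\MISE=\int\E\big[(\hat h_t(x)-p_t(x))^2\big]\,dx.
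\end{equation*}
We use the abbreviations
\begin{equation*}
\begin{gathered}
b_i^{(t)}=p_i-p_t,\qquad c_i=\tfrac12\mu_2(K)\sigma_i^2,\\
V_t=\sum_{i\in\Tc_t}\frac{\alpha_i^2}{n_i\sigma_i}R(K).
\end{gathered}
\end{equation*}
The quantity bounded in \cite{takde} keeps only the leading terms of the variance and the bias, namely
\begin{equation}\label{eq:amise}
\AMISE=V_t+R\Big(\sum_{i\in\Tc_t}\alpha_i\big(b_i^{(t)}+c_ip_i''\big)\Big).
\end{equation}
A bound on \eqref{eq:amise} describes the estimator only once it is tied to the exact error, and nearly all of the original proof is spent on that link. We therefore address both quantities.

\begin{problem}
Can the AMISE and the MISE be bounded together, without expanding the latter?
\end{problem}

\section{Error Analysis}\label{sec:bound}

\subsection{Mean Integrated Squared Error Upper Bound}
The AMISE part of the following statement is \cite[Theorem~1]{takde}. That theorem also assumes that $K$ is symmetric, $\sigma_i\to0$, and $n_i\sigma_i\to\infty$. We need none of these conditions.

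\begin{theorem}\label{the:bound}
Under Assumptions \ref{assump:kernel}--\ref{assump:density}, for all batch sizes, bandwidths, and weights, both the AMISE and the MISE of $\hat h_t$ are at most
\begin{equation}\label{eq:bound}
\begin{aligned}
U_t={}&\sum_{i\in\Tc_t}\frac{\alpha_i^2}{n_i\sigma_i}R(K)\\
&+(2T_t-1)\sum_{i\in\Tc_t}\alpha_i^2R(b_i^{(t)})\\
&+\frac{2T_t-1}{4}\mu_2^2(K)\sum_{i\in\Tc_t}\alpha_i^2\sigma_i^4R(p_i'').
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Let $Y=SZ$, where $(S,Z)$ has the probability density $2(1-s)z^2K(z)/\mu_2(K)$ on $[0,1]\times\R$. Integrate Taylor's formula
\begin{equation*}
\begin{aligned}
p_i(x-\sigma_iz)={}&p_i(x)-\sigma_izp_i'(x)\\
&+\sigma_i^2z^2\int_0^1(1-s)\,p_i''(x-\sigma_isz)\,ds
\end{aligned}
\end{equation*}
against $K(z)\,dz$. The linear term vanishes, and we get
\begin{equation}\label{eq:mean}
\E[\hat p_i(x)]=p_i(x)+c_i\,\E[p_i''(x-\sigma_iY)]
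\end{equation}
for almost every $x$, the last expectation being absolutely convergent by \eqref{eq:shift}. The weights sum to one, so the bias of $\hat h_t(x)$ is exactly $\E[B_Y(x)]$, where
\begin{equation*}
B_y(x)=\sum_{i\in\Tc_t}\alpha_i\big(b_i^{(t)}(x)+c_ip_i''(x-\sigma_iy)\big).
\end{equation*}

The mean squared error is the variance plus the squared bias. Variances of independent terms add, and a second moment dominates both the variance and the squared mean. Hence the mean squared error at $x$ is at most
\begin{equation*}
\sum_{i\in\Tc_t}\frac{\alpha_i^2}{n_i}\E\big[K_{\sigma_i}^2(x-x_1^{(i)})\big]+\E\big[B_Y^2(x)\big].
\end{equation*}
Integrating with \eqref{eq:shift}, and recalling \eqref{eq:amise}, we have
\begin{equation}\label{eq:both}
\begin{aligned}
\MISE&\leq V_t+\E[R(B_Y)],\\
\AMISE&=V_t+R(B_0).
\end{aligned}
\end{equation}

Since $b_t^{(t)}=0$, the function $B_y$ is a sum of $2T_t-1$ terms. For every $y$, the Cauchy--Schwarz inequality and the translation invariance of $R$ give
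\begin{equation}\label{eq:cs}
R(B_y)\leq(2T_t-1)\sum_{i\in\Tc_t}\alpha_i^2\big(R(b_i^{(t)})+c_i^2R(p_i'')\big).
\end{equation}
The right-hand side equals $U_t-V_t$, so both claims follow from \eqref{eq:both}.
\end{proof}

\begin{remark}
The function $U_t$ is the one minimized in \cite{takde}. The theoretical weights and bandwidths found there thus minimize a finite-sample bound on the true error. This is relevant because the experiments in \cite{takde} use batches of only $5$ to $20$ points. Like the original theorem, Theorem~\ref{the:bound} does not cover parameters estimated from the same data.
\end{remark}

\subsection{Accuracy of the Asymptotic Formula}
The proof above did not need the AMISE to be close to the MISE. For completeness, we show that this also follows from \eqref{eq:mean}. The argument is the usual one by continuity of translations, which appears for one batch in \cite[Theorem~4.3]{kabgani}.

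\begin{corollary}\label{cor:asymptotic}
Fix the window, the kernel, and the densities in Theorem~\ref{the:bound}. Then $U_t$ is finite, and as $\max_i\sigma_i\to0$,
\begin{equation*}
\MISE-\AMISE=o(U_t),
\end{equation*}
uniformly in the weights and batch sizes.
\end{corollary}

\begin{proof}
By \eqref{eq:shift} and Jensen's inequality, averaging translates of a function does not increase $R$. Identity \eqref{eq:mean} at bandwidth $1$ reads
\begin{equation*}
p_i=K*p_i-\tfrac12\mu_2(K)\,\E[p_i''(\cdot-Y)],
\end{equation*}
where $*$ is convolution. Thus $R(p_i)<\infty$, and $U_t$ is finite. The integrated variance of $\hat h_t$ falls short of $V_t$ by
\begin{equation*}
\sum_{i\in\Tc_t}\frac{\alpha_i^2}{n_i}R(K_{\sigma_i}*p_i)
\leq\sum_{i\in\Tc_t}\frac{\alpha_i^2}{n_i}R(p_i)=o(V_t).
\end{equation*}

For the bias, put $r_i=\E[p_i''(\cdot-\sigma_iY)]-p_i''$. Continuity of translations in $L^2$ and bounded convergence give
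\begin{equation}\label{eq:remainder}
R(r_i)\leq\E\big[R\big(p_i''(\cdot-\sigma_iY)-p_i''\big)\big]\to0.
\end{equation}
No density on $\R$ is affine, so $R(p_i'')>0$, and therefore
\begin{equation*}
R(\E[B_Y]-B_0)\leq T_t\sum_{i\in\Tc_t}\alpha_i^2c_i^2R(r_i)=o(U_t).
\end{equation*}
By \eqref{eq:cs}, both $\E[B_Y]$ and $B_0$ have $L^2$ norm at most $\sqrt{U_t}$. It follows that $R(\E[B_Y])-R(B_0)=o(U_t)$, as required.
\end{proof}

\section{Evaluation}\label{sec:evaluation}

\subsection{A Gaussian Example}
The factor $2T_t-1$ in the finite-sample bound cannot be replaced by a smaller one. Fix $T=T_t$, and let $K$ and $p_t$ be the standard normal density $\phi$. Take $\alpha_i=1/T$, $\sigma_i=\sigma$, and $n_i=n$ for all $i$, and set $p_i=K_\sigma*\phi$ for $i<t$. Let $\sigma\to0$ and $n\sigma^5\to\infty$, so that $V_t=o(\sigma^4)$.

By \eqref{eq:mean} and \eqref{eq:remainder} applied to $\phi$, we have $K_\sigma*\phi-\phi=\frac12\sigma^2\phi''+o(\sigma^2)$ in $L^2$. Since $K_\sigma*K_\sigma=K_{\sqrt2\sigma}$, the exact bias is
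\begin{multline*}
\frac{T-1}{T}\big(K_{\sqrt2\sigma}*\phi-\phi\big)+\frac1T\big(K_\sigma*\phi-\phi\big)\\
=\frac{2T-1}{2T}\sigma^2\phi''+o(\sigma^2)
\end{multline*}
in $L^2$. Moreover, $p_i''=K_\sigma*\phi''\to\phi''$ in $L^2$ for $i<t$, so \eqref{eq:bound} becomes
\begin{equation*}
U_t=\frac{(2T-1)^2}{4T^2}\sigma^4R(\phi'')+o(\sigma^4).
\end{equation*}
This matches the integrated squared bias to leading order, and hence $\MISE/U_t\to1$.

\subsection{Comparison with Existing Arguments}
\begin{enumerate}
\item {\bf Pointwise expansion \cite{takde}}: The original proof expands both $K_\sigma^2*p_i$ and $K_\sigma*p_i$. We replace the first expansion by \eqref{eq:shift} and the second by \eqref{eq:mean}, and both are identities. Every limit and every $o(\cdot)$ term disappears from the proof of the theorem. So does the integration of pointwise remainders over $\R$, which \cite{takde} performs without justification and which requires an additional argument such as Corollary~\ref{cor:asymptotic}.

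\item {\bf Minkowski's inequality \cite{tsybakov,kabgani}}: The static argument could be applied batch by batch and followed by the Cauchy--Schwarz step of \cite{takde}. This is the nearest alternative, and our saving over it is smaller. It starts from the same Taylor formula, applies Minkowski's integral inequality twice, and treats the variance by a separate calculation. Here, bias and variance are both bounded by second moments and integrated in one step. Minkowski's inequality is not used, and the AMISE is the case $y=0$ of the inequality that bounds the MISE.

\item {\bf Characteristic functions \cite{hjort}}: This static method could also be adapted. It needs Plancherel's identity, and to reach the constant $R(p_i'')$ one must identify the Fourier transform of $p_i''$, which need not be integrable. The proof of Theorem~\ref{the:bound} uses no Fourier analysis.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}
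We proved the AMISE upper bound behind TAKDE using only Taylor's formula, the Fubini--Tonelli theorem, and the Cauchy--Schwarz inequality. Expressing the exact bias through one random translation removes the asymptotic analysis and shows that the bound holds for the exact error at every sample size. A comparable guarantee for the implemented algorithm, which selects its window, weights, and bandwidths from the data, would require a further argument.

\end{document}
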